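\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\irg}[2]{[#1\!:\!#2]}
\def\CPP{\mathcal{CPP}}\def\CCP{\mathcal{CCP}}\def\PCP{\mathcal{PCP}}
\def\CC{\mathcal C}\def\DD{\mathcal D}\def\HH{\mathcal H}\def\KK{\mathcal K}
\def\PP{\mathcal P}\def\RR{\mathcal R}\def\Sy{\mathcal S}\def\UU{\mathcal U}
\def\VV{\mathcal V}\def\WW{\mathcal W}\def\XX{\mathcal X}\def\ZZ{\mathcal Z}
\def\Ab{\mathsf A}\def\Eb{\mathsf E}\def\Hb{\mathsf H}\def\Mb{\mathsf M}
\def\Nb{\mathsf N}\def\Ob{\mathsf O}\def\Qb{\mathsf Q}
\def\ba{\mathbf a}\def\bb{\mathbf b}\def\be{\mathbf e}\def\bff{\mathbf f}
\def\bh{\mathbf h}\def\bo{\mathbf o}\def\bp{\mathbf p}\def\bq{\mathbf q}
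\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}\def\bx{\mathbf x}
\def\by{\mathbf y}\def\bz{\mathbf z}\def\bl{\bm\ell}\def\bxi{\bm\xi}
\def\eps{\varepsilon}
\DeclareMathOperator{\spn}{span}\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\ri}{ri}\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Subspace arrangements yield necessary and sufficient conditions for
set-completely positive matrix completion under arbitrary specification patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partial matrix has a set-completely positive completion only if its fully
specified blocks are set-completely positive. The converse is classical for
chordal patterns in the semidefinite case and for block-clique patterns in the
completely positive case. Gabl recently obtained it for arrowhead patterns of
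width one whose blocks satisfy linear equations, under a boundedness assumption
and an assumption on extreme points. We determine exactly when the converse
holds, for every specification graph, every closed convex ground cone and
arbitrary closed convex ground cones for the blocks. In particular, we classify
all pairs of a graph and a ground cone for which every partial set-completely
positive matrix is completable. For arrowhead patterns we obtain a necessary and
sufficient condition for any width, without boundedness. For width one it
becomes an explicit test that contains Gabl's theorem and is the strongest
possible among all tests based on the kernels of the blocks. As an application,
we characterize the inequality constrained conic quadratic problems whose sparse
relaxation is exact for every objective.
\end{abstract}

\section{Introduction}

This text asks when the existence of a set-completely positive completion of a
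partial matrix can be read off its fully specified principal submatrices.

The question matters in optimization. Nonconvex quadratic problems have exact
reformulations over set-completely positive cones \cite{Burer}, and for sparse
problems one would like to replace the large conic constraint by several small
ones. Completion theorems tell us when nothing is lost in this step. The
semidefinite theorem of Grone, Johnson, S\'a and Wolkowicz \cite{GJSW} is used
this way in \cite{FKMN}, and the completely positive theorem of Drew and Johnson
\cite{DJ} in \cite{KKT}. A recent local-to-global theory for rank-one solutions
of sparse semidefinite relaxations can be found in \cite{KKA}.

Much less is known about other ground cones, or about blocks that are subject to
linear constraints. After first results in \cite{Gabl23}, the strongest
statement we know of is due to Gabl \cite[Theorem 10]{Gabl25}. It gives
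sufficient conditions for arrowhead patterns of width one. Every block must be
singular, and a certain convex set must be bounded and have only extreme points
of rank one. We remove the restrictions on the pattern, the width, the cones and
the boundedness, and we obtain conditions that are also necessary. We first fix
notation and state the earlier results precisely.

\subsection{Notation and preliminaries}

We largely use the notation of \cite{Gabl25}. Thus $\irg{l}{k}=\{l,\dots,k\}$,
and $\bo$ and $\Ob$ are zero vectors and matrices. For a subspace
$\VV\subseteq\R^n$, let $\Sy^{\VV}$ be the space of symmetric matrices with range
in $\VV$, and let $\Sy^{\VV}_+$ consist of its positive semidefinite (psd)
members. Two symmetric matrices \emph{agree on} a subspace if their quadratic
forms coincide there. A \emph{ground cone} is a nonempty closed convex cone. For
a cone $\KK$, the set-completely positive cone $\CPP(\KK)$ consists of all finite
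sums of matrices $\bx\bx\T$ with $\bx\in\KK$.

\begin{prop}\label{prop:facts}
Let $\KK$ be a ground cone with span $\VV$. Take interiors, orthogonal
complements and dual cones in $\VV$, and put $\DD=\KK^*$.
\begin{itemize}
\item[a)] The cone $\DD$ is pointed, $\DD^*=\KK$, and $\bx\in\inter\KK$ if and
only if $\ba\T\bx>0$ for all $\ba\in\DD\setminus\{\bo\}$. A finite sum of closed
convex subcones of $\DD$ is closed, and each of its extreme rays lies in one of
the summands.
\item[b)] The cone $\DD$ is the closed convex cone generated by its exposed rays.
\item[c)] The cone $\CPP(\KK)$ is closed and has interior points in $\Sy^{\VV}$.
The range of $\sum_l\bx_l\bx_l\T$ is the span of the $\bx_l$.
\item[d)] If $\bu\in\VV$ and $\bu\T\bx$ takes both signs on $\KK$, then
$\KK\cap\bu^\perp$ spans $\bu^\perp$.
\end{itemize}
\end{prop}
\begin{proof}
Parts a) and b) are standard, see \cite[Section 14, Corollaries 9.1.3 and
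18.7.1]{Rock}. For the closedness in c) see \cite[Lemma 1]{SZ}. The cone
$\CPP(\KK)$ spans $\Sy^{\VV}$, because a quadratic form that vanishes on an open
set is zero. The kernel of $\sum_l\bx_l\bx_l\T$ consists of the vectors
orthogonal to all $\bx_l$. In d), the hyperplane $\bu^\perp$ meets $\inter\KK$.
\end{proof}

\subsection{Sparse counterparts and known completion results}

Let $G$ be a graph on $\irg1n$ with maximal cliques $I_1,\dots,I_S$, and let
$\pi_i\colon\R^n\to\R^{I_i}$ be the coordinate projections. A partial matrix
$\Mb_G$ has specified entries on the diagonal and on the edges of $G$. Its
\emph{blocks} $\Mb_i$ are the principal submatrices indexed by the $I_i$. For a
ground cone $\KK\subseteq\R^n$ we put
\begin{align*}
\CCP_G(\KK)&=\{\Mb_G\colon \Mb_G\text{ has a completion in }\CPP(\KK)\},\\
\PCP_G(\KK)&=\{\Mb_G\colon \Mb_i\in\CPP(\pi_i\KK),\ i\in\irg1S\}.
\end{align*}
A \emph{clique tree} is a tree on $\irg1S$ in which, for every vertex of $G$,
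the cliques containing it form a subtree. One exists if and only if $G$ is
chordal \cite{BP}. A \emph{graph block} is a maximal connected subgraph without
a cut vertex, and $G$ is \emph{block-clique} if all its graph blocks are cliques.

In an \emph{arrowhead pattern} the vertices are divided into a head
$\irg1{n_0}$ and $S$ tails, and $I_i$ is the union of the head and the $i$-th
tail. The \emph{width} is the largest size of a tail. The northwest
$n_0\times n_0$ submatrix, which all blocks share, is also called the head.

\begin{prop}\label{prop:known}
The following statements hold.
\begin{itemize}
\item[a)] $\PCP_G(\R^n)=\CCP_G(\R^n)$ if and only if $G$ is chordal.
\item[b)] $\PCP_G(\R^n_+)=\CCP_G(\R^n_+)$ if and only if $G$ is block-clique.
\item[c)] Let $G$ be an arrowhead pattern of width one, let
$\HH=\R_+\times\KK_0$ for a ground cone $\KK_0\subseteq\R^{n_0-1}$, and let
$g_1,\dots,g_S>0$. Given vectors $\bff_i$ and numbers $d_i$, $i\in\irg0S$,
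consider the members of $\PCP_G(\HH\times\R^S_+)$ with northwest entry $1$ and
\[
\Mb_i[-d_0,\bff_0\T,0]\T=\Mb_i[-d_i,\bff_i\T,g_i]\T=\bo,\qquad i\in\irg1S.
\]
If the set $\XX$ of their heads is bounded and its extreme points have rank one,
then all of them lie in $\CCP_G(\HH\times\R^S_+)$.
\end{itemize}
\end{prop}
\begin{proof}
See \cite{GJSW}, \cite{DJ} and \cite[Theorem 10]{Gabl25}. We have written the
linear equations of the last result as kernel conditions, using
\cite[Lemma 16]{Gabl25}.
\end{proof}

\subsection{From local constraints to matrix completion}\label{sec:local}

All three statements are instances of one problem. Let $\KK\subseteq\R^n$ be a
ground cone, and let $\CC_i\subseteq\R^{I_i}$ be ground cones with
$\pi_i\KK\subseteq\CC_i$, which we call \emph{local cones}. Define
\[
\RR=\{\Mb_G\colon \Mb_i\in\CPP(\CC_i),\ i\in\irg1S\}\ \supseteq\ \CCP_G(\KK).
\]
We ask when $\RR=\CCP_G(\KK)$. Two cases are of particular interest.

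In the first case the local cones are given and $\KK$ is \emph{locally defined},
that is,
\[
\KK=\{\bx\colon\pi_i\bx\in\CC_i,\ i\in\irg1S\}.
\]
This covers linear equations on the blocks. For example, let $\CC_i$ be the
intersection of $\HH\times\R_+$ with a subspace. By
Proposition~\ref{prop:facts}\,c), the set $\RR$ consists of those members of
$\PCP_G(\HH\times\R_+^S)$ whose blocks have their ranges in these subspaces, and
any completion of such a member in $\CPP(\HH\times\R_+^S)$ lies in $\CPP(\KK)$.

In the second case $\KK$ is arbitrary and $\CC_i=\cl(\pi_i\KK)$. The next lemma
shows that taking closures does no harm.

\begin{lem}\label{lem:closed}
The cone $\CCP_G(\KK)$ is closed. Now let $\CC_i=\cl(\pi_i\KK)$ for all $i$, and
let $\VV=\spn\KK$. Then $\RR$ spans the space of partial matrices with
$\Mb_i\in\Sy^{\pi_i\VV}$ for all $i$, and $\RR=\CCP_G(\KK)$ if and only if
$\PCP_G(\KK)=\CCP_G(\KK)$.
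\end{lem}
\begin{proof}
As observed in \cite{Gabl25}, the completions of a convergent sequence are psd
with bounded diagonals, so they have a cluster point in $\CPP(\KK)$. This proves
closedness. Let $\bar\Mb$ be an interior point of $\CPP(\KK)$ in $\Sy^{\VV}$.
Its $i$-th block is interior to $\CPP(\pi_i\KK)$ in $\Sy^{\pi_i\VV}$, which
gives the claim on the span. Since $\CPP(\CC_i)\subseteq\cl\CPP(\pi_i\KK)$, we
also get $\Mb_G+\eps\bar\Mb_G\in\PCP_G(\KK)$ for $\Mb_G\in\RR$ and $\eps>0$.
Hence $\CCP_G(\KK)\subseteq\PCP_G(\KK)\subseteq\RR\subseteq\cl\PCP_G(\KK)$.
\end{proof}

\subsection*{Contribution and outline}

Section~\ref{sec:arr} translates the problem into one about an arrangement of
subspaces, and Section~\ref{sec:obs} constructs two kinds of noncompletable
matrices. Section~\ref{sec:main} contains our main result,
Theorem~\ref{thm:main}, which characterizes the equality $\RR=\CCP_G(\KK)$
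without any assumption on the data. It yields the classification of all pairs
$(G,\KK)$ with $\PCP_G(\KK)=\CCP_G(\KK)$ in Theorem~\ref{thm:pcp}. In
Section~\ref{sec:disc} we evaluate the conditions for arrowhead patterns of any
width (Theorem~\ref{thm:arrow}) and derive the optimal form of
Proposition~\ref{prop:known}\,c) (Theorem~\ref{thm:one}). All parts of
Proposition~\ref{prop:known} are recovered, and none is used in the proofs.
Section~\ref{sec:app} treats sparse relaxations.

Several ingredients come from earlier work. The gluing constructions in
Lemma~\ref{lem:glue}\,a) and b) are the standard ones behind the sufficiency
parts of \cite{GJSW} and \cite{DJ}. Blekherman, Sinn and Velasco \cite{BSV}
related psd completion to the geometry of subspace arrangements. When $\KK$ is a
subspace, Theorem~\ref{thm:tree} is essentially a consequence of their work and
of the structure theory of Eisenbud, Green, Hulek and Popescu \cite{EGHP}. From
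the latter we also borrow the use of spanning trees and of induction by
projection from a point. Finally, nested projections appear as a sufficient
condition in \cite[Proposition 13]{Gabl25}.

\section{Partial matrices and their subspace arrangements}\label{sec:arr}

From now on $\VV=\spn\KK$, and interiors, complements and duals are taken in
$\VV$ unless stated otherwise. Let $\DD=\KK^*$, and let $\bxi_k$ be the
orthogonal projection of the $k$-th unit vector onto $\VV$. We define
\[
\WW_i=\spn\{\bxi_k\colon k\in I_i\},\qquad
\KK_i=\{\bx\in\VV\colon\pi_i\bx\in\CC_i\},\qquad \DD_i=\KK_i^*,
\qquad i\in\irg1S.
\]
The $\WW_i$ sum to $\VV$. Since $\KK_i$ contains $\KK$ and $\WW_i^\perp$, we have
$\DD_i\subseteq\DD\cap\WW_i$. For $B\subseteq\irg1S$ put
\[
\WW_B=\sum_{i\in B}\WW_i,\qquad \KK_B=\bigcap_{i\in B}\KK_i,\qquad
\DD_B=\sum_{i\in B}\DD_i .
\]
Then $\DD_B=\KK_B^*$ by Proposition~\ref{prop:facts}\,a).

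A family $\Nb_1,\dots,\Nb_S\in\Sy^{\VV}$ is \emph{consistent} if $\Nb_i$ and
$\Nb_j$ agree on $\WW_i\cap\WW_j$ for all $i,j$. An \emph{extension} of the
family is a matrix in $\Sy^{\VV}$ that agrees with $\Nb_i$ on $\WW_i$ for every
$i$.

\begin{lem}\label{lem:family}
We have $\RR=\CCP_G(\KK)$ if and only if every member of $\RR$ has a completion
in $\Sy^{\VV}$ and every consistent family with $\Nb_i\in\CPP(\KK_i)$ has an
extension in $\CPP(\KK)$.
\end{lem}
\begin{proof}
The $(k,l)$ entry of $\Nb\in\Sy^{\VV}$ is $\bxi_k\T\Nb\bxi_l$. So two members of
$\Sy^{\VV}$ have the same $i$-th block if and only if they agree on $\WW_i$.
Given a consistent family with $\Nb_i\in\CPP(\KK_i)$, the $i$-th blocks of the
$\Nb_i$ therefore form a member of $\RR$, whose completions in $\Sy^{\VV}$ are
the extensions of the family. This proves necessity.

Conversely, let $\Mb_G\in\RR$ have a completion $\hat\Mb\in\Sy^{\VV}$. Then
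$\ran\Mb_i\subseteq\pi_i\VV$, so $\Mb_i\in\CPP(\CC_i\cap\pi_i\VV)$. Hence $\Mb_i$
is the $i$-th block of some $\Nb_i\in\CPP(\KK_i)$. Each $\Nb_i$ agrees with
$\hat\Mb$ on $\WW_i$. Thus the family is consistent, and its extension in
$\CPP(\KK)$ completes $\Mb_G$.
\end{proof}

The next lemma is used to build extensions, and the one after it shows that
extensions are sometimes unique.

\begin{lem}\label{lem:glue}
Let $\WW,\WW'\subseteq\VV$ be subspaces. In a) and b), let
$\phi\colon\WW\to\R^r$ and $\psi\colon\WW'\to\R^s$ be linear maps with
$\|\phi(\bu)\|=\|\psi(\bu)\|$ on $\WW\cap\WW'$.
\begin{itemize}
\item[a)] There is a linear map $\chi$ on $\WW+\WW'$ with
$\chi(\bu)=(\phi(\bu),\bo)$ on $\WW$ and $\|\chi(\bu)\|=\|\psi(\bu)\|$ on $\WW'$.
\item[b)] Let $\WW\cap\WW'=\R\bw$ with $\phi(\bw)\ge\bo$ and $\psi(\bw)\ge\bo$.
Then there is a linear map $\chi$ on $\WW+\WW'$ with
$\|\chi(\bu)\|=\|\phi(\bu)\|$ on $\WW$ and $\|\chi(\bu)\|=\|\psi(\bu)\|$ on
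$\WW'$, such that $\chi(\bu)\ge\bo$ whenever $\phi(\bu)\ge\bo$ or
$\psi(\bu)\ge\bo$.
\item[c)] Let $\KK'\subseteq\VV$ be a ground cone whose dual lies in $\WW$. If
$\Nb\in\Sy^{\VV}_+$ agrees on $\WW$ with a member of $\CPP(\KK')$, then
$\Nb\in\CPP(\KK')$.
\end{itemize}
\end{lem}
\begin{proof}
a) Append zero coordinates so that $r=s$. The assignment
$\psi(\bu)\mapsto\phi(\bu)$, $\bu\in\WW\cap\WW'$, is a well-defined isometry and
extends to an orthogonal map $\Qb$. Take $\chi=\phi$ on $\WW$ and $\chi=\Qb\psi$
on $\WW'$.

b) Let $\rho=\|\phi(\bw)\|$. If $\rho>0$, take
$\chi(\bu)=\phi(\bu)\otimes\psi(\bw)/\rho$ on $\WW$ and
$\chi(\bu)=\phi(\bw)\otimes\psi(\bu)/\rho$ on $\WW'$. If $\rho=0$, take
$(\phi(\bu),\bo)$ and $(\bo,\psi(\bu))$. In both cases the two definitions
coincide at $\bw$.

c) Let the member be $\sum_l\bx_l\bx_l\T$ with $\bx_l\in\KK'$. Apply a) to
$\phi(\bu)=(\bx_l\T\bu)_l$ on $\WW$ and $\psi=\Nb^{1/2}$ on $\VV$, and write
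$\chi(\bu)=(\by_l\T\bu)_l$ with $\by_l\in\VV$. Then $\Nb=\sum_l\by_l\by_l\T$.
Each $\by_l$ is nonnegative on the dual of $\KK'$, so it lies in $\KK'$.
\end{proof}

\begin{lem}\label{lem:rigid}
Let $\Mb,\Nb\in\Sy^{\VV}_+$ agree on $\WW_i$ for all $i\in B$. Join $i,j\in B$ if
no nonzero vector in $\ran\Nb$ is orthogonal to $\WW_i\cap\WW_j$. If the
resulting graph is connected, then $\Mb$ and $\Nb$ agree on $\WW_B$.
\end{lem}
\begin{proof}
Let $\ZZ=\ker\Mb\cap\ker\Nb$. If $i$ and $j$ are joined, then $\Nb$ maps
$\WW_i\cap\WW_j$ onto $\ran\Nb$. For $\bu\in\WW_j$ we can thus choose
$\bu'\in\WW_i\cap\WW_j$ with $\Nb(\bu-\bu')=\bo$. The psd form of $\Mb$ then
vanishes at $\bu-\bu'\in\WW_j$, so $\bu-\bu'\in\ZZ$. Hence
$\WW_j\subseteq\WW_i+\ZZ$. By connectedness $\WW_B\subseteq\WW_i+\ZZ$ for any
$i\in B$, and the two matrices agree on this space.
\end{proof}

We also need an analog of clique trees. For a tree $T$ with vertex set
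$B\subseteq\irg1S$, call $\WW_i\cap\WW_j$ the \emph{separator} of the edge
$\{i,j\}$, and put
\[
\delta(T)=\sum_{i\in B}\dim\WW_i-\sum_{\{i,j\}\in T}\dim(\WW_i\cap\WW_j)-\dim\WW_B .
\]
If deleting the edge $\{i,j\}$ leaves trees $T'$ and $T''$ with vertex sets $B'$
and $B''$, then
\begin{equation}\label{eq:delta}
\delta(T)=\delta(T')+\delta(T'')+\dim(\WW_{B'}\cap\WW_{B''})-\dim(\WW_i\cap\WW_j).
\end{equation}
By induction $\delta(T)\ge0$, with equality if and only if
\begin{equation}\label{eq:edge}
\WW_{B'}\cap\WW_{B''}=\WW_i\cap\WW_j\quad\text{for every edge }\{i,j\}.
\end{equation}
Here we use that \eqref{eq:edge} passes to subtrees. A \emph{junction tree} is a
tree on $\irg1S$ with $\delta(T)=0$.

Finally, join $i$ and $j$ whenever $\dim(\WW_i\cap\WW_j)\ge1$, and call the
connected components of this graph on $\irg1S$ the \emph{components}. The
\emph{pieces} are defined in the same way by $\dim(\WW_i\cap\WW_j)\ge2$.

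\begin{lem}\label{lem:tree}
Let $T$ be a junction tree.
\begin{itemize}
\item[a)] The components, the pieces and the nonempty sets
$\{i\colon\bu\in\WW_i\}$ are subtrees. A family is consistent as soon as $\Nb_i$
and $\Nb_j$ agree on the separator of every edge $\{i,j\}$.
\item[b)] The space $\VV$ is the direct sum of the spaces $\WW_A$ over all
components $A$.
\item[c)] Let $B_1,\dots,B_r$ be the pieces of a component $A$. Edges between
them have one-dimensional separators, and
$\dim\WW_A=\sum_s\dim\WW_{B_s}-(r-1)$. If the spaces
$\WW_{B_s}\cap(\WW_{B_1}+\dots+\WW_{B_{s-1}})$, $s\in\irg2r$, are all nonzero,
then they are all lines.
\item[d)] Every consistent family in $\Sy^{\VV}_+$ has an extension in
$\Sy^{\VV}_+$.
\end{itemize}
\end{lem}
\begin{proof}
By \eqref{eq:edge}, the space $\WW_k\cap\WW_l$ lies in every separator on the
path from $k$ to $l$. This gives a), and it shows that edges inside a component
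have nonzero separators. By definition, separators between different components
are zero and those between different pieces have dimension at most one. As all
subtrees have $\delta=0$, we obtain b) and the formula in c). By that formula,
the dimensions of the $r-1$ intersections in c) sum to $r-1$.

For d), add the vertices of $T$ one at a time, so that each new vertex $j$ has an
earlier neighbor $i$. By \eqref{eq:edge}, the space $\WW_j$ meets the sum of the
earlier spaces in $\WW_i\cap\WW_j$. Repeated use of Lemma~\ref{lem:glue}\,a) with
$\psi=\Nb_j^{1/2}$ gives a linear map $\chi$ on $\VV$ with
$\|\chi(\bu)\|^2=\bu\T\Nb_j\bu$ on each $\WW_j$. The matrix of the form
$\|\chi(\bu)\|^2$ is the extension.
\end{proof}

\section{Two obstructions to completability}\label{sec:obs}

The first obstruction concerns the cones. Every $\Mb\in\CPP(\KK)$ satisfies
\begin{equation}\label{eq:rlt}
\ba\T\Mb\bb\ge0\qquad\text{for all }\ba,\bb\in\DD .
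\end{equation}
A violation of such an inequality is behind the classical noncompletable matrix
reproduced in \cite[Example 1]{Gabl25}. We show that a violation can be arranged
whenever no single local cone accounts for both $\ba$ and $\bb$.

\begin{lem}\label{lem:pair}
Let $\KK_i\subseteq\VV$, $i\in B$, be finitely many ground cones whose
intersection $\KK_B$ spans $\VV$, with duals $\DD_i$ and $\DD_B$. Let $\ba$ and
$\bb$ generate exposed rays of $\DD_B$, and assume that no $\DD_i$ contains both.
Then, for all $(\bp,\bq)$ in a nonempty open subset of $\VV\times\VV$, there is
an $\Nb\in\bigcap_{i\in B}\CPP(\KK_i)$ with range $\spn\{\bp,\bq\}$ and
$\ba\T\Nb\bb<0$.
\end{lem}
\begin{proof}
Each of the two rays lies in some $\DD_i$, so they are distinct. Let
$\bp_0,\bq_0\in\KK_B$ expose them. Thus $\bp_0$ vanishes on $\DD_B$ exactly along
$\R_+\ba$, and $\bq_0$ exactly along $\R_+\bb$. If $\ba\notin\DD_i$ then
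$\bp_0\in\inter\KK_i$, and if $\bb\notin\DD_i$ then $\bq_0\in\inter\KK_i$. Hence
there is an $\eps\in(0,1)$ such that $(\bp,\bq)=(\bp_0,\bq_0)$ satisfies
\begin{equation}\label{eq:int}
\bp-\eps\bq\in\inter\KK_i\quad\text{or}\quad\bq-\eps\bp\in\inter\KK_i
\qquad\text{for each }i\in B.
\end{equation}
Consider
\[
\Nb=(\bp-\eps\bq)(\bp-\eps\bq)\T+(1-\eps^2)\bq\bq\T
   =(\bq-\eps\bp)(\bq-\eps\bp)\T+(1-\eps^2)\bp\bp\T .
\]
At $(\bp_0,\bq_0)$ we have $\ba\T\Nb\bb=-\eps(\ba\T\bq_0)(\bb\T\bp_0)<0$. This
inequality and \eqref{eq:int} persist for all $\bp,\bq\in\inter\KK_B$ close to
$\bp_0,\bq_0$. For such a pair and each $i$, one of the two expressions shows
that $\Nb\in\CPP(\KK_i)$.
\end{proof}

The second obstruction concerns the subspaces. A junction tree is needed however
small the cone $\KK$ is within its span, and even if we only ask for psd
extensions.

\begin{thm}\label{thm:tree}
Let $\KK$ be a ground cone with span $\VV$, and let $\WW_1,\dots,\WW_S$ be any
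subspaces with sum $\VV$. If every consistent family in $\CPP(\KK)$ has an
extension in $\Sy^{\VV}_+$, then there is a junction tree.
\end{thm}
\begin{proof}
We use induction on $S+\dim\VV$, the case $S=1$ being trivial. If
$\WW_i\subseteq\WW_j$ for some $i\ne j$, delete $\WW_i$. The hypothesis survives,
because a consistent family for the remaining spaces stays consistent when
$\Nb_i=\Nb_j$ is added. Attaching $i$ as a leaf to $j$ in a junction tree of the
remaining spaces gives $\delta=0$. So assume that $S\geq2$ and that no $\WW_i$
contains another.

If all $\WW_i$ are lines, then every family is consistent. Take
$\Nb_i\in\CPP(\KK)$ positive definite on $\VV$, and $\Nb_j=\Ob$ for $j\ne i$. A
psd extension annihilates $\sum_{j\ne i}\WW_j$ but not $\WW_i$. As $i$ was
arbitrary, the lines are independent, and every tree has $\delta=0$.

Otherwise we may assume that $\dim\WW_1\ge2$. Let $\Omega\subseteq\VV$ be the
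open set of vectors that, as linear functions, take both signs on $\KK$. It meets
$\WW_1$, since $\WW_1$ contains a nonzero vector orthogonal to a given interior
point of $\KK$. Choose $\bw\in\Omega\cap\WW_1$ outside all the other $\WW_j$. We
claim that
\begin{equation}\label{eq:claim}
\bw=\ba+\bb,\quad\ba\in\WW_i,\quad\bb\in\WW_j\qquad\Longrightarrow\qquad\ba\in\WW_1 .
\end{equation}
Suppose that $\ba\notin\WW_1$. Then no $\WW_k$ contains the line $\bw+\R\ba$, so
some $\bu=\bw+\tau\ba$ lies in $\Omega$ and in no $\WW_k$. The identity
\[
\bu\bu\T=(1+\tau)\bw\bw\T+(\tau+\tau^2)\ba\ba\T-\tau\bb\bb\T
\]
shows that two quadratic forms that coincide on every $\WW_k$ also coincide at
$\bu$. By Proposition~\ref{prop:facts}\,c) and d), the cone
$\CPP(\KK\cap\bu^\perp)$ has an interior point $\Nb$ in $\Sy^{\bu^\perp}$. The
orthogonal projection onto $\bu^\perp$ is injective on $\WW_k$, so some
$\Eb_k\in\Sy^{\bu^\perp}$ agrees with $\bu\bu\T$ on $\WW_k$. For small $\eps>0$
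the matrices $\Nb_k=\Nb-\eps\Eb_k$ lie in $\CPP(\KK)$. Each $\Nb_k$ agrees with
$\Nb-\eps\bu\bu\T$ on $\WW_k$. Hence the family is consistent, and every
extension $\Mb$ has $\bu\T\Mb\bu=-\eps\|\bu\|^4<0$. This contradiction proves
\eqref{eq:claim}.

Let $\Qb$ be the orthogonal projection onto $\bw^\perp$, and put
$\KK'=\KK\cap\bw^\perp$ and $\WW_i'=\Qb\WW_i$. These data again satisfy the
hypothesis. Indeed, $\KK'$ spans $\bw^\perp$. A family in $\CPP(\KK')$ that is
consistent for the $\WW_i'$ is consistent for the $\WW_i$, since
$\Nb_i=\Qb\Nb_i\Qb$. Its psd extension $\Mb$ has
$\bw\T\Mb\bw=\bw\T\Nb_1\bw=0$. So $\Mb=\Qb\Mb\Qb$, and $\Mb$ is also an extension
for the $\WW_i'$.

By induction the $\WW_i'$ have a junction tree $T$. Choose one in which the
vertex $1$ has the largest possible degree. We show that $T$ has no edge
$\{i,j\}$ with $i,j\ne1$ and $\bw\in\WW_i+\WW_j$. Suppose there is one, and write
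$\bw=\ba+\bb$ with $\ba\in\WW_i$ and $\bb\in\WW_j$. An element of
$\WW_i'\cap\WW_j'$ has the form $\Qb\ba'$, where $\ba'\in\WW_i$ and
$\ba'-\bb'=\lambda\bw$ for some $\bb'\in\WW_j$ and $\lambda\in\R$. Then
$\bv=\ba'-\lambda\ba=\bb'+\lambda\bb$ lies in $\WW_i\cap\WW_j$. Applying
\eqref{eq:claim} to $\bw=\ba+\bb$ and to $\bw=(\ba+\bv)+(\bb-\bv)$ gives
$\ba,\bv\in\WW_1$, hence $\ba'\in\WW_1$. Therefore
$\WW_i'\cap\WW_j'\subseteq\WW_1'$. If the vertex $1$ is, say, on the same side of
the edge as $i$, replace $\{i,j\}$ by $\{1,j\}$. The separator does not shrink,
so we get a junction tree with a larger degree at $1$, a contradiction.

The map $\Qb$ lowers the dimension of a subspace by one if the subspace contains
$\bw$, and it preserves the dimension otherwise. For every edge $\{i,j\}$ of $T$,
either $\bw$ lies in exactly one of $\WW_i$ and $\WW_j$, or
$\bw\notin\WW_i+\WW_j$. In both cases
$\dim(\WW_i'\cap\WW_j')=\dim(\WW_i\cap\WW_j)$. Among the terms of $\delta(T)$,
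only $\dim\WW_1$ and $\dim\VV$ change under $\Qb$, and these changes cancel. So
$T$ is a junction tree for the $\WW_i$.
\end{proof}

\section{A necessary and sufficient completion theorem}\label{sec:main}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $G$ be any graph, $\KK$ any ground cone, and $\CC_i\supseteq\pi_i\KK$ any
local cones. Then $\RR=\CCP_G(\KK)$ if and only if the following conditions hold.
\begin{itemize}
\item[i.] Every member of $\RR$ has a symmetric completion with range in $\VV$.
\item[ii.] The spaces $\WW_1,\dots,\WW_S$ have a junction tree.
\item[iii.] Every piece $B$ satisfies $\bigcap_{i\in B}\CPP(\KK_i)=\CPP(\KK_B)$.
\item[iv.] Any two pieces $B,B'$ of the same component with
$\DD_B,\DD_{B'}\ne\{\bo\}$ are linked by a sequence of pieces in which the dual
cones of consecutive members share a nonzero vector.
\item[v.] For every component $A$, each $\bx\in\KK_A$ that is orthogonal to all
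$\WW_j$, $j\notin A$, lies in $\KK\cup-\KK$.
\end{itemize}
In this case every piece $B$ contains an index $k$ with $\DD_B\subseteq\WW_k$.
\end{thm}

\begin{proof}
\emph{Sufficiency.} By Lemma~\ref{lem:family} we have to extend a consistent
family with $\Nb_i\in\CPP(\KK_i)$. Lemma~\ref{lem:tree}\,d) provides a psd
extension $\Nb$. By Lemma~\ref{lem:glue}\,c) it lies in every $\CPP(\KK_i)$, and
by iii.\ it lies in $\CPP(\KK_B)$ for every piece $B$. A corresponding
factorization gives a linear map $\phi_B$ on $\WW_B$ with
\begin{equation}\label{eq:factor}
\|\phi_B(\bu)\|^2=\bu\T\Nb\bu\ \text{ on }\WW_B,\qquad
\phi_B(\bu)\ge\bo\ \text{ on }\DD_B .
\end{equation}

Fix a component $A$ and order its pieces as follows. First come those with
nonzero dual cone, arranged by iv.\ so that each dual cone after the first shares
a nonzero vector with an earlier one. Then come the others, arranged so that each
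new $\WW_B$ meets an earlier one nontrivially. By Lemma~\ref{lem:tree}\,c), each
new $\WW_B$ meets the sum of the earlier spaces exactly in the line through the
shared vector. We can therefore glue the maps $\phi_B$ in this order, using
Lemma~\ref{lem:glue}\,b) in the first phase and Lemma~\ref{lem:glue}\,a) in the
second. The result is a single linear map $\phi$ on $\WW_A$ that satisfies
\eqref{eq:factor} for all pieces of $A$.

By Lemma~\ref{lem:tree}\,b) we may extend $\phi$ to $\VV$ by zero on the $\WW_j$,
$j\notin A$. Write $\phi(\bu)=(\bx_l\T\bu)_l$ with $\bx_l\in\VV$. Each $\bx_l$
lies in $\DD_A^*=\KK_A$ and is orthogonal to all $\WW_j$, $j\notin A$. By v.\ the
matrix $\Mb_A=\sum_l\bx_l\bx_l\T$ lies in $\CPP(\KK)$. It agrees with $\Nb_i$ on
$\WW_i$ for $i\in A$ and vanishes on the other $\WW_j$. Thus $\sum_A\Mb_A$ is the
desired extension.

\emph{Necessity.} Conditions i.\ and ii.\ follow from Lemma~\ref{lem:family} and
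Theorem~\ref{thm:tree}, since $\KK\subseteq\KK_i$. Fix a junction tree $T$. Call
a vector \emph{generic} if it is not orthogonal to any nonzero space
$\WW_i\cap\WW_j$, and fix a generic $\be\in\inter\KK$.

We use the following construction. Given a piece $B$ and
$\Nb\in\bigcap_{i\in B}\CPP(\KK_i)$, put $\Nb_i=\Nb$ for $i\in B$. Each connected
part of $T\setminus B$ is attached to $B$ by one edge, whose separator is
$\{\bo\}$ or a line $\R\bu$. Throughout this part put $\Nb_j=\lambda\be\be\T$,
where $\lambda=0$ or $\lambda=\bu\T\Nb\bu/(\bu\T\be)^2$, respectively. This
family is consistent by Lemma~\ref{lem:tree}\,a). Let $\Mb(\Nb)\in\CPP(\KK)$ be
an extension of it.

\emph{Condition iii.} Let $\ba$ and $\bb$ generate exposed rays of $\DD_B$, and
suppose that no $\DD_i$, $i\in B$, contains both. In Lemma~\ref{lem:pair} choose
$\bp,\bq$ so that their projections onto every $\WW_i\cap\WW_j$ of dimension at
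least two are linearly independent. This is possible because such pairs are
dense. For the resulting $\Nb$, Lemma~\ref{lem:rigid} shows that $\Mb(\Nb)$
agrees with $\Nb$ on $\WW_B$. Then $\ba\T\Mb(\Nb)\bb<0$, contrary to
\eqref{eq:rlt}.

Consequently the subtrees $\{i\in B\colon\ba\in\WW_i\}$, with $\ba$ generating an
exposed ray of $\DD_B$, intersect pairwise. Pairwise intersecting subtrees of a
finite tree have a common vertex, say $k$. By Proposition~\ref{prop:facts}\,b) we
get $\DD_B\subseteq\WW_k$, which is the last assertion of the theorem. Now every
$\Nb\in\bigcap_{i\in B}\CPP(\KK_i)$ agrees on $\WW_k$ with
$\Mb(\Nb)\in\CPP(\KK_B)$. So $\Nb\in\CPP(\KK_B)$ by Lemma~\ref{lem:glue}\,c). The
reverse inclusion is trivial.

\emph{Condition iv.} Let $B=B_0,B_1,\dots,B_r=B'$ be the pieces on the path from
$B$ to $B'$ in $T$. For $s\in\irg1r$ let $\bu_s$ span the separator between
$B_{s-1}$ and $B_s$, with $\bu_s\T\be>0$. Choose nonzero vectors
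$\bu_0\in\DD_B$ and $\bu_{r+1}\in\DD_{B'}$, which are also positive at $\be$.
Note that $\bu_s,\bu_{s+1}\in\WW_{B_s}$ for all $s\in\irg0r$.

Fix $s\in\irg0r$ and a generic $\bx\in\KK_{B_s}$ that is orthogonal to neither
$\bu_s$ nor $\bu_{s+1}$. Construct $\Mb=\Mb(\bx\bx\T)$ from the piece $B_s$. By
Lemma~\ref{lem:rigid}, it agrees with $\bx\bx\T$ on $\WW_{B_s}$, and with a
positive multiple of $\be\be\T$ on each $\WW_{B_l}$, $l\ne s$. As $\Mb$ is psd,
it follows that $\Mb\bu_{l+1}=\gamma_l\Mb\bu_l$ for all $l\in\irg0r$, where
\[
\gamma_s=\frac{\bu_{s+1}\T\bx}{\bu_s\T\bx},\qquad
\gamma_l=\frac{\bu_{l+1}\T\be}{\bu_l\T\be}>0\quad(l\ne s).
\]
Moreover $\bu_0\T\Mb\bu_0>0$. From \eqref{eq:rlt} we obtain
$0\le\bu_0\T\Mb\bu_{r+1}=\gamma_0\cdots\gamma_r\,\bu_0\T\Mb\bu_0$, so
$\gamma_s>0$. By density,
\[
(\bu_s\T\bx)(\bu_{s+1}\T\bx)\ge0\qquad\text{for all }\bx\in\KK_{B_s}.
\]
If $\bu_s$ and $\bu_{s+1}$ are linearly independent, then both lie in
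$\DD_{B_s}$. Otherwise one of them, being positive at $\be$, would vanish at an
interior point of $\KK_{B_s}$, and the product would take negative values nearby.
If they are dependent, then they are positive multiples of each other. In
particular $\bu_1\in\DD_{B_0}$ and $\bu_r\in\DD_{B_r}$ in either case. Omitting
the intermediate pieces with a dependent pair leaves the sequence required in iv.

\emph{Condition v.} Let $A$ and $\bx$ be as in v. By Lemma~\ref{lem:tree}\,b)
there is an $\be_A\in\VV$ that is orthogonal to all $\WW_j$, $j\notin A$, and
satisfies $\be-\be_A\in\WW_A^\perp$. For $\tau>0$ the vector
$\by=\bx+\tau\be_A$ lies in every $\KK_i$. So the constant family $\by\by\T$ has
an extension $\Mb\in\CPP(\KK)$. For all but finitely many $\tau$, the vector
$\by$ is not orthogonal to any nonzero $\WW_i\cap\WW_j$ with $i,j\in A$. Then
$\Mb$ and $\by\by\T$ agree on $\WW_A$ by Lemma~\ref{lem:rigid}, and both
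annihilate the other $\WW_j$. Hence $\by\by\T=\Mb\in\CPP(\KK)$, which means
$\by\in\KK\cup-\KK$. Letting $\tau\to0$ finishes the proof.
\end{proof}

Condition iii.\ corresponds to the extreme point assumption in
Proposition~\ref{prop:known}\,c). When the local cones are the projections of
$\KK$, it reduces to an inclusion between cones of vectors. This settles the
set-completely positive completion problem for all graphs and ground cones.

\begin{thm}\label{thm:pcp}
Let $G$ be any graph and $\KK$ any ground cone, and put $\DD_i=\DD\cap\WW_i$ and
$\KK_i=\DD_i^*$. Then $\PCP_G(\KK)=\CCP_G(\KK)$ if and only if ii., iv.\ and v.\
hold together with the following two conditions.
\begin{itemize}
\item[i$'$.] Every partial matrix with $\ran\Mb_i\subseteq\pi_i\VV$ for all $i$
has a symmetric completion with range in $\VV$.
\item[iii$'$.] Every piece $B$ contains an index $k$ with $\DD_i\subseteq\DD_k$
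for all $i\in B$.
\end{itemize}
\end{thm}
\begin{proof}
Take $\CC_i=\cl(\pi_i\KK)$. A vector in $\WW_i$ acts on $\bx\in\VV$ as a linear
function of $\pi_i\bx$. If it is nonnegative on $\KK$, this function is
nonnegative on $\CC_i$. So the cones of Section~\ref{sec:arr} are those in the
statement. By Lemma~\ref{lem:closed}, we may replace $\PCP_G(\KK)$ by $\RR$, and
i.\ is equivalent to i$'$. Condition iii$'$.\ gives $\KK_B=\KK_k$ and hence iii.
Conversely, if $\RR=\CCP_G(\KK)$, then the last assertion of
Theorem~\ref{thm:main} gives $\DD_B\subseteq\DD\cap\WW_k=\DD_k$.
\end{proof}

No set-completely positive cone appears in these conditions. Condition i$'$.\ is
a rank computation, and ii.\ is decided by a spanning tree of maximum weight for
the weights $\dim(\WW_i\cap\WW_j)$.

\section{Discussion of the conditions}\label{sec:disc}

We begin with two families of ground cones. The first interpolates between
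Proposition~\ref{prop:known}\,a) and b). The second shows that no pointed cone
with interior admits more connected patterns than the orthant does.

\begin{prop}\label{prop:full}
The following statements hold.
\begin{itemize}
\item[a)] Let $\KK=\{\bx\in\R^n\colon x_k\ge0,\ k\in J\}$. Then
$\PCP_G(\KK)=\CCP_G(\KK)$ if and only if $G$ is chordal, any two vertices of $J$
in the same graph block are adjacent, and any two vertices of $J$ in the same
connected component of $G$ are joined by a path inside $J$.
\item[b)] Let $G$ be connected, and let $\KK$ be pointed with span $\R^n$. Then
$\PCP_G(\KK)=\CCP_G(\KK)$ if and only if $G$ is block-clique, no coordinate of a
cut vertex takes both signs on $\KK$, and
$\KK=\{\bx\colon\pi_i\bx\in\cl(\pi_i\KK),\ i\in\irg1S\}$.
\end{itemize}
\end{prop}
\begin{proof}
Here $\VV=\R^n$, so i$'$.\ holds and the $\WW_i$ are coordinate subspaces. By
\eqref{eq:edge}, junction trees are the same as clique trees, so ii.\ says that
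$G$ is chordal. The pieces then correspond to the graph blocks. Indeed, the union
of the cliques of a piece has no cut vertex, and different pieces are separated
by at most one vertex.

In a), the cone $\DD_i$ is generated by the unit vectors with index in
$J\cap I_i$, and v.\ holds. Condition iii$'$.\ is the adjacency condition, and in
its presence iv.\ is the path condition.

In b), the stated properties directly give ii., iii$'$., iv.\ and v. For the
converse we may assume $n\ge2$. By v., the connected set
$\inter(\bigcap_i\KK_i)\setminus\{\bo\}$ is covered by the closed sets $\KK$ and
$-\KK$, which are disjoint on it. Hence $\bigcap_i\KK_i=\KK$, and
$\DD=\sum_B\DD_B$, where $B$ runs over the pieces. Since $\KK$ is pointed,
$\dim\DD=n$. Now iv.\ and Lemma~\ref{lem:tree}\,c) give
\[
n-1\le\sum_{B\colon\DD_B\ne\{\bo\}}(\dim\DD_B-1)\le\sum_B(\dim\WW_B-1)=n-1 .
\]
As $\dim\WW_B\ge2$, every $\DD_B$ spans $\WW_B$. By iii$'$., every graph block is
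thus a clique. A cut vertex $k$ divides the graph blocks into two groups that
have only $k$ in common. By iv., the cone $\DD$ then contains a nonzero multiple
of the $k$-th unit vector.
\end{proof}

For chordal patterns with locally defined ground cones, several of the conditions
are automatic.

\begin{prop}\label{prop:chordal}
Let $G$ be chordal and let $\KK$ be locally defined. Then ii.\ and v.\ hold. Every
clique tree is a junction tree, with separators
$\spn\{\bxi_k\colon k\in I_i\cap I_j\}$. If $\spn\CC_i=\pi_i\VV$ for all $i$, then
i.\ holds as well.
\end{prop}
\begin{proof}
A vector as in v.\ lies in $\bigcap_i\KK_i=\KK$. Next, let $\be\in\ri\KK$, so that
$\pi_i\be\in\ri(\pi_i\KK)$ by \cite[Theorem 6.6]{Rock}. If $\bv\in\R^n$ satisfies
$\pi_i\bv\in\pi_i\VV$ for all $i$, then $\be+\eps\bv\in\KK$ for small $\eps$, and
therefore $\bv\in\VV$.

Consider an edge $\{i,j\}$ of a clique tree, with sides $B'$ and $B''$. The unions
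of the cliques on the two sides intersect in $I_i\cap I_j$. Let $\bx\in\VV$ vanish
on $I_i\cap I_j$, and split it as $\bx'+\bx''$, with the summands supported on
these two unions. Both summands lie in $\VV$ by the previous paragraph. They are
orthogonal to $\WW_{B''}$ and $\WW_{B'}$, respectively, so $\bx$ is orthogonal to
$\WW_{B'}\cap\WW_{B''}$. Taking complements gives
\[
\WW_{B'}\cap\WW_{B''}\subseteq\spn\{\bxi_k\colon k\in I_i\cap I_j\}
\subseteq\WW_i\cap\WW_j ,
\]
which proves \eqref{eq:edge}. Finally, let $\spn\CC_i=\pi_i\VV$. Then the blocks
of any $\Mb_G\in\RR$ are blocks of matrices $\Nb_i\in\Sy^{\VV}_+$. These agree on
the separators, and Lemma~\ref{lem:tree}\,a) and d) give a completion.
\end{proof}

We turn to arrowhead patterns of any width. Write the vectors of $\R^{I_i}$ as
$(\bz,\by)$, with head part $\bz$ and tail part $\by$. Let $\KK$ be locally
defined. As in \cite{Gabl25}, the first coordinate serves for homogenization. So
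we assume that $z_1\ge0$ on every $\CC_i$ and that some member of $\RR$ has a
positive northwest entry.

A suitable finite sum $\bar\Mb_G$ of members of $\RR$ has blocks whose ranges
contain those of all other members. Replacing $\CC_i$ by
$\CC_i\cap\ran\bar\Mb_i$ changes neither $\RR$ nor $\KK$. Without loss of
generality we can therefore assume that
\begin{equation}\label{eq:reduced}
\spn\CC_i=\ran\bar\Mb_i,\quad i\in\irg1S,\qquad\text{for some }\bar\Mb_G\in\RR .
\end{equation}
Let $\PP_i$ be the projection of $\CC_i$ onto the head coordinates, and let
$\PP=\bigcap_i\PP_i$, which is the projection of $\KK$. All $\PP_i$ span the
range $\UU$ of the head of $\bar\Mb_G$. We call $\CC_i$ \emph{passive} if
\[
\CC_i=\{(\bz,\by)\in\spn\CC_i\colon\bz\in\PP_i\},
\]
that is, if all its inequalities can be expressed in the head coordinates. If the
tail parts of $\CC_i$ lie in a pointed cone, this means that $\by$ is a linear
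function of $\bz$ on $\CC_i$.

\begin{thm}\label{thm:arrow}
In this setting, $\RR=\CCP_G(\KK)$ if and only if one of the following holds.
\begin{itemize}
\item[a)] $\dim\UU=1$.
\item[b)] There is a $k$ such that, for all $i\ne k$, the cone $\CC_i$ is passive
and $\PP_k\subseteq\PP_i$.
\item[c)] All $\CC_i$ are passive and $\bigcap_i\CPP(\PP_i)=\CPP(\PP)$.
\end{itemize}
\end{thm}
\begin{proof}
Both sides of the equivalence imply that $\PP$ spans $\UU$. Under completability
or c), this is because the head of $\bar\Mb_G$ lies in $\CPP(\PP)$. Under a) all
$\PP_i$ are the same ray, and under b) we have $\PP=\PP_k$. So assume that $\PP$
spans $\UU$.

A point of $\ri\PP$ lies in every $\ri\PP_i$, which is the projection of
$\ri\CC_i$ by \cite[Theorem 6.6]{Rock}. Hence some $\be\in\KK$ has
$\pi_i\be\in\ri\CC_i$ for all $i$, and consequently
$\VV=\{\bv\colon\pi_i\bv\in\spn\CC_i\text{ for all }i\}$. Since all these spans
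project onto $\UU$, we get $\pi_i\VV=\spn\CC_i$ and $\pi_i\KK_i=\CC_i$.
Proposition~\ref{prop:chordal} now gives i., ii.\ and v. Condition iv.\ holds
because $\bxi_1\ne\bo$ lies in every $\DD_i$. It remains to evaluate iii.

Every tree on $\irg1S$ is a clique tree. So for $i\ne j$ the space
$\WW_i\cap\WW_j$ equals $\WW_0=\spn\{\bxi_1,\dots,\bxi_{n_0}\}$, which has
dimension $\dim\UU$. Under a) the pieces are singletons, and iii.\ is trivial.
Assume that $\dim\UU\ge2$, so that $\irg1S$ is the only piece.

The cone $\CC_i$ is passive if and only if membership of $\bv\in\VV$ in $\KK_i$
depends only on the head part, that is, if and only if $\DD_i\subseteq\WW_0$.
Since $\DD_i\cap\DD_k\subseteq\WW_0$ for $i\ne k$, statement b) is equivalent to
$\DD_i\subseteq\DD_k$ for all $i$. In particular, it implies iii.

If all $\CC_i$ are passive, Lemma~\ref{lem:glue}\,c) with $\WW=\WW_0$ shows that
$\Nb\in\Sy^{\VV}_+$ lies in $\CPP(\KK_i)$ if and only if its head lies in
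$\CPP(\PP_i)$. The same holds for $\KK$ and $\PP$. Every member of
$\Sy^{\UU}_+$ occurs as such a head, so iii.\ is equivalent to c) in this case.

Finally, suppose that iii.\ holds and that some $\CC_i$ is not passive. Then
$\DD=\sum_i\DD_i$ has an exposed ray outside $\WW_0$, and this ray lies in exactly
one $\DD_k$. By Lemma~\ref{lem:pair} and \eqref{eq:rlt}, every other exposed ray
of $\DD$ lies in $\DD_k$ too. Hence $\DD=\DD_k$, which is b).
\end{proof}

If every block contributes at most one inequality on the head, as in
\cite{Gabl25}, then alternative c) is contained in b).

\begin{lem}\label{lem:cut}
Let $\PP_0$ be a ground cone, and let
$\PP_i=\{\bz\in\PP_0\colon\bl_i\T\bz\ge0\}$ for $i\in\irg1S$. Assume that
$\PP=\bigcap_i\PP_i$ has the same span as $\PP_0$. Then
$\bigcap_i\CPP(\PP_i)=\CPP(\PP)$ if and only if $\PP=\PP_k$ for some
$k\in\irg1S$.
\end{lem}
\begin{proof}
Sufficiency is clear. For necessity, work in $\spn\PP_0$ and replace the $\bl_i$
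by their projections onto this space. By Proposition~\ref{prop:facts}\,a) we have
$\PP_i^*=\PP_0^*+\R_+\bl_i$. If all exposed rays of $\PP^*$ lie in $\PP_0^*$, then
$\PP=\PP_0$ and any $k$ will do. Otherwise let $\ba\notin\PP_0^*$ generate an
exposed ray. By extremality, $\ba\in\PP_i^*$ forces $\bl_i$ to be a positive
multiple of $\ba$. So all the $\PP_i^*$ that contain $\ba$ are the same cone, say
$\PP_k^*$. By Lemma~\ref{lem:pair} and the assumed identity, this cone contains
every exposed ray of $\PP^*$. Hence $\PP^*=\PP_k^*$.
\end{proof}

For width one we obtain a test that needs no data besides the partial matrix. Let
$\HH\subseteq\R_+\times\R^{n_0-1}$ be any ground cone, and let
$\Mb_G\in\PCP_G(\HH\times\R_+^S)$ have northwest entry $1$ and blocks
\[
\Mb_i=\begin{bmatrix}\Hb&\bh_i\\ \bh_i\T&\eta_i\end{bmatrix},\qquad i\in\irg1S .
\]
Call $\Mb_i$ \emph{flat} if $\rank\Mb_i=\rank\Hb$. For a flat block let $\bl_i$ be
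a solution of $\Hb\bl_i=\bh_i$, and for the other blocks let $\bl_i=\bo$. Put
$\PP_0=\HH\cap\ran\Hb$ and $\PP_i=\{\bz\in\PP_0\colon\bl_i\T\bz\ge0\}$.

\begin{thm}\label{thm:one}
The following statements are equivalent.
\begin{itemize}
\item[a)] Either $\rank\Hb=1$, or there is a $k$ such that, for all $i\ne k$, the
block $\Mb_i$ is flat and $\bl_i\T\bz\ge0$ on $\PP_k$.
\item[b)] Every member of $\PCP_G(\HH\times\R_+^S)$ with northwest entry $1$ whose
blocks have the same kernels as $\Mb_1,\dots,\Mb_S$ lies in
$\CCP_G(\HH\times\R_+^S)$.
\end{itemize}
In particular, a) implies that $\Mb_G$ is completable. Moreover, a) holds for
every partial matrix to which Proposition~\ref{prop:known}\,c) applies.
\end{thm}
\begin{proof}
Take $\CC_i=(\HH\times\R_+)\cap\ran\Mb_i$ and the locally defined cone $\KK$. Then
\eqref{eq:reduced} holds with $\bar\Mb_G=\Mb_G$. By the discussion in
Section~\ref{sec:local}, a member of $\RR$ is completable in the sense of b) if
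and only if it lies in $\CCP_G(\KK)$. So $\RR=\CCP_G(\KK)$ implies b).
Conversely, let $\Mb_G'\in\RR\setminus\CCP_G(\KK)$. By Lemma~\ref{lem:closed}, the
matrix $\Mb_G'+\eps\Mb_G$ is not completable for small $\eps>0$. Its blocks have
the same kernels as those of $\Mb_G$, and after scaling it contradicts b).

If $\Mb_i$ is flat, its range is the graph of $\bz\mapsto\bl_i\T\bz$ over
$\ran\Hb$, and $\CC_i$ is passive. Otherwise its range is $\ran\Hb\times\R$, and
$\CC_i=\PP_0\times\R_+$ is not passive. In both cases $\CC_i$ projects onto
$\PP_i$. Thus a) says that alternative a) or b) of Theorem~\ref{thm:arrow} holds.
Under alternative c) we have $\Hb\in\CPP(\PP)$, so $\PP$ spans $\ran\Hb$, and
Lemma~\ref{lem:cut} yields alternative b). This proves the equivalence.

Now let $\Mb_G$ be as in Proposition~\ref{prop:known}\,c). Since $g_i>0$, all
blocks are flat, and $\bl_i\T\bz=(d_it-\bff_i\T\bx)/g_i$ for
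$\bz=(t,\bx)\in\ran\Hb$. The kernel equations make the blocks linear functions of
the head, so $\XX$ is closed and hence compact. Any
$\Hb'\in\bigcap_i\CPP(\PP_i)$ with northwest entry $1$ lies in $\XX$. It is
therefore a convex combination, with positive weights, of matrices
$\bz\bz\T\in\XX$ with $\bz=(1,\bx)$. These vectors lie in $\HH$, satisfy
$\bff_i\T\bx\le d_i$, and belong to $\ran\Hb'\subseteq\ran\Hb$. Thus
$\Hb'\in\CPP(\PP)$. Adding $\eps\Hb$, scaling and letting $\eps\to0$ removes the
normalization of $\Hb'$. So alternative c) of Theorem~\ref{thm:arrow} holds, and
with it a).
\end{proof}

Theorem~\ref{thm:one} needs no boundedness, and it allows one block to be
nonsingular. Its second statement shows that no sufficient condition that depends
only on $\HH$ and on the kernels of the blocks can certify more matrices. We end
the section with two examples. The first is a matrix that is newly certified. The
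second shows that alternative c) of Theorem~\ref{thm:arrow} is needed for larger
widths.

\begin{exmp}
Let $\HH=\R_+^2$ and
\[
\Mb_G=\begin{bmatrix}1&1&1&2\\1&2&3&5\\1&3&5&*\\2&5&*&13\end{bmatrix}.
\]
Both blocks are nonnegative, psd and of order three, hence completely positive
\cite{MM}. They are flat, with $\bl_1=[-1,2]\T$ and $\bl_2=[-1,3]\T$. As
$\PP_1\subseteq\PP_2$, the matrix is completable, and the missing entry is
$\bl_1\T\Hb\bl_2=8$. Proposition~\ref{prop:known}\,c) does not apply. Its equations
are determined up to scaling by the kernels, and the resulting set $\XX$ contains
$[1,x]\T[1,x]$ for all $x\ge1/2$.
\end{exmp}

\begin{exmp}\label{ex:triangle}
Let $\bz=(t,x_1,x_2)$, and define
\[
\bl_1\T\bz=x_1-t,\qquad\bl_2\T\bz=x_2-t,\qquad\bl_3\T\bz=3t-x_1-x_2 .
\]
Take three tails of size two, with
$\CC_i=\{(\bz,\by)\in\R_+^5\colon\by=(\bl_j\T\bz)_{j\ne i}\}$. These cones are
passive, and $\PP=\{\bz\colon\bl_j\T\bz\ge0,\ j\in\irg13\}$ is a simplicial cone
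with interior, so \eqref{eq:reduced} holds. Each $\PP_i$ contains points with
$\bl_i\T\bz<0$, so alternatives a) and b) fail. For $\Hb\in\bigcap_i\CPP(\PP_i)$,
however, the matrix $(\bl_j\T\Hb\bl_k)_{j,k}$ is nonnegative, psd and of order
three. It is therefore completely positive, which means that $\Hb\in\CPP(\PP)$.
By alternative c), every member of $\RR$ has a completion in $\CPP(\R_+^9)$.
\end{exmp}

\section{Application to sparse relaxations of inequality constrained conic QPs}
\label{sec:app}

For a ground cone $\KK_0$, consider the problem
\begin{equation}\label{eq:qp}
\inf\{\bx\T\Ab\bx+2\ba\T\bx\colon\bx\in\KK_0,\ \bff_i\T\bx\le d_i,\ i\in\irg1S\}.
\end{equation}
The sparse relaxation in \cite[Section 6]{Gabl25} has one block for each slack
variable. Let $\PP_0=\R_+\times\KK_0$,
$\PP_i=\{(t,\bx)\in\PP_0\colon\bff_i\T\bx\le d_it\}$ and $\PP=\bigcap_i\PP_i$.
After eliminating the slack variables, the relaxation reads
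\begin{equation}\label{eq:relax}
\inf\left\{\operatorname{trace}\left(\begin{bmatrix}0&\ba\T\\ \ba&\Ab\end{bmatrix}
\Hb\right)\colon(\Hb)_{11}=1,\ \Hb\in\bigcap_{i=1}^S\CPP(\PP_i)\right\}.
\end{equation}
If \eqref{eq:qp} is feasible, then replacing the intersection by $\CPP(\PP)$ gives
a problem with the same value as \eqref{eq:qp}. This is Burer's reformulation
\cite[Theorem 1]{Burer}, see also \cite[Section 1.2]{Gabl25}.

\begin{thm}\label{thm:qp}
Assume that some $\bar\bx\in\KK_0$ satisfies all $S$ inequalities strictly. Then
\eqref{eq:qp} and \eqref{eq:relax} have the same value for all $(\Ab,\ba)$ if and
only if one of the inequalities implies all the others on $\KK_0$.
\end{thm}
\begin{proof}
Let $\bar\bz=(1,\bar\bx)$. By separation, the values agree for all objectives if
and only if the closed convex cones $\bigcap_i\CPP(\PP_i)$ and $\CPP(\PP)$ have
the same slice $(\Hb)_{11}=1$. Adding $\eps\bar\bz\bar\bz\T$ and letting
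$\eps\to0$ shows that this happens if and only if the cones are equal. All points
of $\PP_0$ near $\bar\bz$ lie in $\PP$, so Lemma~\ref{lem:cut} applies, and the
cones are equal if and only if $\PP=\PP_k$ for some $k$. Adding $\eps\bar\bz$
shows that the last equality can be tested on the slice $t=1$.
\end{proof}

In \cite[Section 5]{Gabl25} the possibility is left open that the relaxation gap
can always be closed. Theorem~\ref{thm:qp} rules this out. For instance, there is
a gap for some objective when $\KK_0=\R^2_+$ and the inequalities are
$x_1+2x_2\le1$ and $2x_1+x_2\le1$.

\begin{rem}
For a particular objective the relaxation may still be exact. This is certified
whenever an optimal partial matrix satisfies Theorem~\ref{thm:one}\,a), since its
completion is then feasible for Burer's reformulation. Apart from rank
computations, the test consists of at most $S(S-1)$ convex problems
$\min\{\bl_i\T\bz\colon\bz\in\PP_k,\ \|\bz\|\le1\}$, in the notation of that
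theorem. The two certificates of \cite[Theorem 17]{Gabl25} work by verifying the
hypotheses of Proposition~\ref{prop:known}\,c), so this test contains both. In
particular, the bilinear search for a kernel vector, which is left to future
research there, can be avoided.
\end{rem}

\section*{Conclusion and outlook}

We have characterized when all partial matrices with set-completely positive
blocks are completable, for arbitrary specification graphs, ground cones and local
cones. The chordal theorem, the block-clique theorem and Gabl's arrowhead theorem
are special cases. The conditions are fully explicit for the equality
$\PCP_G(\KK)=\CCP_G(\KK)$ and for arrowhead patterns of width one.

Two questions remain. For general local cones, condition iii.\ is still an
identity between matrix cones. Lemma~\ref{lem:pair} gives a necessary condition
for it, and Example~\ref{ex:triangle} shows that it can hold although no cone is
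contained in all the others. A geometric description of this identity would be of
interest. Also, our necessity statements concern whole families of partial
matrices. An individual matrix that fails the test of Theorem~\ref{thm:one} may be
completable, and recognizing this requires information beyond the kernels of its
blocks.

\end{document}
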